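\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,geometry,mathpazo}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Paths to quasi-stability in many-to-many matching models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a many-to-many market with substitutable and consistent choice functions always reach a pairwise stable matching by satisfying blocking pairs? This is known to hold when one side is responsive. We show that it fails in general, even under the law of aggregate demand: a market with six firms and four workers can be unable to reach even a quasi-stable matching. On the other hand, a path always exists if every agent on both sides is quota-filling or acyclic, or if all but at most three agents on one side are acyclic. Finally, a quota-filling choice function, given to all workers up to relabeling, guarantees a path against all substitutable and consistent firms if and only if it is responsive.
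\end{abstract}

\section{Introduction}

In this paper, we settle whether the theorem of \citet{RVV} on paths to stability extends to many-to-many markets with substitutable choice functions on both sides. It does not. Stable matchings exist in these markets, but there can be matchings from which no sequence of blocking pairs leads to one. We also show that the theorem does extend to markets in which all agents fill their quotas, although neither side need be responsive. Throughout, choice functions are substitutable and consistent, and a firm and a worker can have at most one relationship.

A standard argument for stability as a prediction is that agents will find it without a clearinghouse. Successive blocking can cycle \citep{Knuth}, but \citet{RVV} prove that in a marriage market some sequence of blocking pairs leads from any matching to a stable one. Random blocking therefore converges with probability one. There are versions of this result for roommates \citep{DMX}, couples \citep{KK}, and markets with salaries \citep{CFY}. It can fail when couples have complementary preferences \citep{KK} or when the pairs allowed to block are constrained \citep{HW}.

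In many-to-many markets, substitutability guarantees that pairwise stable matchings exist and form a lattice \citep{Roth,Blair}. The known path theorems need more. \citet{KU} assume that one side is substitutable and the other is responsive. In a model with contracts, \citet{MPR} replace responsiveness by substitutability, the law of aggregate demand, and a condition they call $q$-congruence. To our knowledge, the case in which both sides are merely substitutable has remained open.

Quasi-stability locates the difficulty. A matching is worker-quasi-stable if no worker would leave a job in order to accept some of the offers available to her. From such a matching the market can be restabilized \citep{BRR,Cantala,WR,BGJNO,BJM}. \citet{GJNO} show that these are exactly the individually rational matchings at which no setwise domination makes a deviating worker resign. The question is thus whether a market can always get past its resignations and become quasi-stable.

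Our first result is that it cannot (Theorem~\ref{thm:trap}). We give a market with six firms and four workers in which each agent fills two or three positions and satisfies the law of aggregate demand. The market has a matching with a single blocking pair from which no quasi-stable matching can be reached. Letting coalitions move by setwise domination in Blair's order does not help.

Our second result describes what any such failure requires (Theorem~\ref{thm:structure}). Call an agent \emph{acyclic} if her potential partners can be ranked so that a partner is only ever displaced by a higher one, and \emph{quota-filling} if she rejects an acceptable partner only when her quota is full. Each property is weaker than responsiveness. We prove that a path always exists if all but at most three agents on one side are acyclic. This extends the theorem of \citet{KU}, and our example shows that three cannot be replaced by four. We also prove that a path always exists if every agent is acyclic or quota-filling. In particular, the Roth--Vande Vate theorem holds in the quota-filling model of \citet{Alkan}. The proof is a counting argument: a minimal counterexample would need both more workers than firms and more firms than workers.

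Our third result shows that the quota-filling theorem needs its assumption on both sides (Theorem~\ref{thm:domain}). Given \emph{any} quota-filling choice function that is not responsive, there is a market without the path property in which every worker has a relabeled copy of that function. So, among quota-filling choice functions, the one-sided assumption of \citet{KU} cannot be weakened.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:trap} presents the counterexample, Section~\ref{sec:positive} the positive results, and Section~\ref{sec:domain} the characterization of responsiveness. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

A \textbf{market} consists of disjoint finite sets $F$ of firms and $W$ of workers and, for each agent $a$, a choice function $C_a$ that selects a subset $C_a(T)\subseteq T$ from each set $T$ of agents on the other side. Every choice function $C$ in this paper satisfies
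\begin{itemize}
\item \textbf{substitutability}: $C(T)\cap T'\subseteq C(T')$ whenever $T'\subseteq T$, and
\item \textbf{consistency}: $C(T')=C(T)$ whenever $C(T)\subseteq T'\subseteq T$.
\end{itemize}
Together these are equivalent to \textbf{path independence}, $C(T\cup T')=C(C(T)\cup T')$ \citep{AM}. We write $T+b$ for $T\cup\{b\}$ and $T-b$ for $T\setminus\{b\}$. A partner $b$ is \textbf{acceptable} if $C(\{b\})=\{b\}$. Only acceptable partners are ever chosen. We say that $b'$ \textbf{displaces} $b$ if $b\in C(T)\setminus C(T+b')$ for some $T$.

\begin{definition}
A choice function $C$ with set of acceptable partners $A$
\begin{enumerate}[(i)]
\item satisfies the \textbf{law of aggregate demand} (LAD) if $T'\subseteq T$ implies $|C(T')|\le|C(T)|$;
\item is \textbf{quota-filling} if there is an integer $q\ge1$ with $|C(T)|=\min\{q,|T\cap A|\}$ for each $T$;
\item is \textbf{responsive} if it is quota-filling and always selects the highest elements of $T\cap A$ in a fixed ranking of $A$;
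\item is \textbf{acyclic} if its displacement relation has no cycle, and \textbf{cyclic} otherwise.\footnote{This is the counterpart for choice functions of the acyclic closure spaces of \citet{Wild}. For LAD see \citet{HM}. Quota-filling choice functions are also called acceptant.}
\end{enumerate}
\end{definition}

Quota-filling implies LAD. A responsive function is acyclic, since a partner can only be displaced by a higher one. An agent who goes down one ranking, subject to caps on disjoint categories of partners, is acyclic but in general not quota-filling. The firms in Example~\ref{ex:market} below are quota-filling and cyclic.

We identify a \textbf{matching} with a set $\mu\subseteq F\times W$, and write $\mu(a)$ for the set of partners of $a$. For $\sigma\subseteq F\times W$, let
\[
C_F(\sigma)=\{(f,w):w\in C_f(\sigma(f))\},\qquad
D_F(\sigma)=\{e\in F\times W:e\in C_F(\sigma+e)\}.
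\]
Thus $D_F(\sigma)$ is the set of pairs that firms would keep or add when $\sigma$ is available. Define $C_W$ and $D_W$ in the same way. The following standard facts also hold agent by agent.

\begin{lemma}\label{lem:facts}
Let $G\in\{F,W\}$ and $\sigma\subseteq\tau\subseteq F\times W$.
\begin{enumerate}[(i)]
\item $C_G(\tau)=\tau\cap D_G(\tau)$ and $D_G(\tau)\subseteq D_G(\sigma)$.
\item $D_G(C_G(\tau))=D_G(\tau)$.
\item If no pair of $\tau\setminus\sigma$ is in $D_G(\sigma)$, then $C_G(\tau)=C_G(\sigma)$ and $D_G(\tau)=D_G(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definitions and substitutability, and (ii) from path independence. Under the hypothesis of (iii), part (i) gives $C_G(\tau)\subseteq\sigma$. Now apply consistency and then (ii).
\end{proof}

A matching $\mu$ is \textbf{individually rational} if $C_F(\mu)=C_W(\mu)=\mu$. A pair $e\notin\mu$ \textbf{blocks} $\mu$ if $e\in D_F(\mu)\cap D_W(\mu)$. An individually rational matching without blocking pairs is (pairwise) \textbf{stable}.

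\begin{definition}
Let $e$ block an individually rational matching $\mu$. \textbf{Satisfying} $e$ yields the matching
\[
C_F(\mu+e)\cap C_W(\mu+e).
\]
A \textbf{path} is a finite sequence of such steps, possibly empty. A market has the \textbf{path property} if there is a path from every individually rational matching to a stable matching.
\end{definition}

When a pair is satisfied, its two members match and each drops the partners that are no longer chosen. The result is individually rational by substitutability. Starting from individually rational matchings loses nothing, since any matching becomes one after agents successively discard unwanted partners. As there are finitely many matchings, the path property says that satisfying a uniformly random blocking pair in each period leads to a stable matching with probability one, from every starting point.

Let $F_w^\mu=D_F(\mu)(w)$ be the set of firms willing to employ $w$ at $\mu$. We use the following notion as in \citet{GJNO}.

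\begin{definition}
An individually rational matching $\mu$ is \textbf{worker-quasi-stable} if $\mu(w)\subseteq C_w(\mu(w)\cup K)$ for all $w\in W$ and $K\subseteq F_w^\mu$. \textbf{Firm-quasi-stability} is defined symmetrically. A matching is \textbf{quasi-stable} if it has at least one of the two properties.
\end{definition}

By substitutability, an individually rational $\mu$ is worker-quasi-stable if and only if $\mu\subseteq C_W(D_F(\mu))$. Stable matchings are quasi-stable by Lemma~\ref{lem:facts}(iii). The next lemma is a pair-by-pair version of the known restabilization results \citep[see][]{BJM}.

\begin{lemma}\label{lem:quasi}
From each quasi-stable matching there is a path to a stable matching.
\end{lemma}

\begin{proof}
By symmetry, let $\mu$ be worker-quasi-stable, and put $P=D_F(\mu)$. If $\mu=C_W(P)$, then $P\cap D_W(\mu)=P\cap D_W(P)=\mu$, so $\mu$ is stable. Otherwise take $e\in C_W(P)\setminus\mu$. By substitutability $C_W(\mu+e)=\mu+e$. So $e$ blocks $\mu$, and satisfying it yields $\mu'=C_F(\mu+e)$. The set $P'=D_F(\mu')=D_F(\mu+e)$ is contained in $P$, and
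\[
\mu'\subseteq P'\cap C_W(P)\subseteq C_W(P').
\]
Hence $\mu'$ is worker-quasi-stable and we can repeat the step. A pair dropped at this step is outside $P'$, so it never blocks later. Each pair is therefore satisfied at most once, and the process ends.
\end{proof}

Thus a market has the path property if and only if a quasi-stable matching can be reached from every individually rational matching.

\section{A market with no path to quasi-stability}\label{sec:trap}

In this section, we show that substitutability does not imply the path property. Subsection~\ref{sub:pairs} treats blocking pairs, and Subsection~\ref{sub:coalitions} extends the conclusion to coalitions.

\subsection{Pairwise deviations}\label{sub:pairs}

A \textbf{position} is an ordered list of potential partners. An agent with several positions chooses $b\in T$ if $b$ is the first member of $T$ on at least one of her lists. Such a choice function is substitutable and consistent: removing other partners leaves $b$ first, and removing unchosen partners does not change who is first on any list.

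\begin{example}\label{ex:market}
Let $F=\{f_0,\dots,f_5\}$ and $W=\{w_0,\dots,w_3\}$, with the following positions:
\begin{center}
\begin{tabular}{llll}
$f_0,f_2,f_4:$ & $(w_3,w_0,w_2)$ & $(w_1,w_2,w_0)$ & \\
$f_1,f_3,f_5:$ & $(w_0,w_1,w_3)$ & $(w_2,w_3,w_1)$ & \\[4pt]
$w_0,w_2:$ & $(f_0,f_1,f_3)$ & $(f_2,f_3,f_5)$ & $(f_4,f_5,f_1)$\\
$w_1,w_3:$ & $(f_1,f_2,f_4)$ & $(f_3,f_4,f_0)$ & $(f_5,f_0,f_2)$
\end{tabular}
\end{center}
On the lists of any one agent, each partner appears only once in a place other than the last. So a newly available partner causes at most one rejection, and is chosen if it causes one. Hence all agents satisfy LAD. A firm accepts every set of at most two workers and never chooses more than two, so firms are quota-filling with quota $2$. \hfill$\Diamond$
\end{example}

These choices come from ordinary optimization. Give the three entries of each list the values $100$, $10$ and $1$, and assign distinct available partners to positions so as to maximize total value. The optimum places all available first entries, then all available second entries of the remaining positions, and then any available and still unplaced third entries of the positions left. The partners placed are exactly those chosen. So the agents have assignment valuations, a basic class of gross substitutes \citep[see][]{HM}.

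\begin{theorem}\label{thm:trap}
In the market of Example~\ref{ex:market}, where all agents satisfy LAD and all firms are quota-filling, there is an individually rational matching with exactly one blocking pair from which no path leads to a quasi-stable matching. In particular, no path leads from it to a stable matching.
\end{theorem}

\begin{proof}
Table~\ref{tab} defines four matchings $\mu_1,\dots,\mu_4$. Every partner shown is first, among the agent's partners, on one of that agent's lists. So the four matchings are individually rational. In brackets, the table gives all $b\notin\mu_i(a)$ with $b\in C_a(\mu_i(a)+b)$. These are the non-partners that appear on some list of $a$ with no current partner ahead of them.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & $\mu_1$ & $\mu_2$ & $\mu_3$ & $\mu_4$\\
\midrule
$w_0$ & $f_0f_1f_2\ [f_4f_5]$ & $f_1f_2\ [f_0f_4f_5]$ & $f_1f_2f_5\ [f_0f_4]$ & $f_1f_2f_5\ [f_0f_4]$\\
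$w_1$ & $f_2f_3f_5\ [f_1]$ & $f_2f_3f_5\ [f_1]$ & $f_2f_3\ [f_0f_1f_5]$ & $f_0f_2f_3\ [f_1f_5]$\\
$w_2$ & $f_0f_3f_4\ [f_2]$ & $f_0f_3f_4\ [f_2]$ & $f_0f_3f_4\ [f_2]$ & $f_0f_3f_4\ [f_2]$\\
$w_3$ & $f_1f_4f_5\ [f_3]$ & $f_1f_4f_5\ [f_3]$ & $f_1f_4f_5\ [f_3]$ & $f_1f_4f_5\ [f_3]$\\
\midrule
$f_0$ & $w_0w_2\ [w_1w_3]$ & $w_2\ [w_0w_1w_3]$ & $w_2\ [w_0w_1w_3]$ & $w_1w_2\ [w_0w_3]$\\
$f_1$ & $w_0w_3\ [w_2]$ & $w_0w_3\ [w_2]$ & $w_0w_3\ [w_2]$ & $w_0w_3\ [w_2]$\\
$f_2$ & $w_0w_1\ [w_3]$ & $w_0w_1\ [w_3]$ & $w_0w_1\ [w_3]$ & $w_0w_1\ [w_3]$\\
$f_3$ & $w_1w_2\ [w_0]$ & $w_1w_2\ [w_0]$ & $w_1w_2\ [w_0]$ & $w_1w_2\ [w_0]$\\
$f_4$ & $w_2w_3\ [w_1]$ & $w_2w_3\ [w_1]$ & $w_2w_3\ [w_1]$ & $w_2w_3\ [w_1]$\\
$f_5$ & $w_1w_3\ [w_0w_2]$ & $w_1w_3\ [w_0w_2]$ & $w_0w_3\ [w_2]$ & $w_0w_3\ [w_2]$\\
\bottomrule
\end{tabular}
\caption{Each agent's partners and, in brackets, the partners the agent would add.}\label{tab}
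\end{table}

Let $\rho$ send $f_i$ to $f_{i+1}$ and $w_j$ to $w_{j+1}$, with indices modulo $6$ and $4$ respectively. It maps the lists of each agent $a$ onto the lists of $\rho(a)$, so it is a symmetry of the market. We have
\[
\rho\mu_2=\begin{pmatrix}w_0&w_1&w_2&w_3\\ f_0f_2f_5&f_2f_3&f_0f_3f_4&f_1f_4f_5\end{pmatrix},
\]
\[
\rho\mu_3=\begin{pmatrix}w_0&w_1&w_2&w_3\\ f_0f_2f_5&f_0f_2f_3&f_3f_4&f_1f_4f_5\end{pmatrix}.
\]
A pair blocks exactly when each of its members appears in the other's bracket. Hence the following list of steps is complete.
\begin{center}
\begin{tabular}{cccc}
\toprule
Matching & Blocking pair & Pairs dropped & Result\\
\midrule
$\mu_1$ & $(f_5,w_0)$ & $(f_1,w_0),\ (f_5,w_1)$ & $\rho\mu_2$\\
$\mu_2$ & $(f_0,w_0)$ & none & $\mu_1$\\
$\mu_2$ & $(f_5,w_0)$ & $(f_5,w_1)$ & $\mu_3$\\
$\mu_3$ & $(f_0,w_0)$ & $(f_1,w_0)$ & $\rho\mu_2$\\
$\mu_3$ & $(f_0,w_1)$ & none & $\mu_4$\\
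$\mu_4$ & $(f_0,w_0)$ & $(f_1,w_0),\ (f_0,w_2)$ & $\rho\mu_3$\\
\bottomrule
\end{tabular}
\end{center}
By symmetry, every matching in $\{\rho^k\mu_i:0\le k<12,\ 1\le i\le4\}$ is blocked, and no path leaves this set. By Lemma~\ref{lem:quasi}, the set contains no quasi-stable matching. The matching $\mu_1$ has the required properties.
\end{proof}

Informally, two vacancy chains circulate in this market, one on each side, and neither can catch up with the other. When one comes close, the partner it would displace is kept as the third entry of another position, and is let go only when the other chain moves on.

Any individually rational matching can be reached from the empty one by adding its pairs one at a time. So in this market random blocking has a positive probability of never stabilizing, even when everyone starts unmatched.

\subsection{Coalitional deviations}\label{sub:coalitions}

Following \citet{GJNO}, say that $\mu'$ \textbf{setwise dominates} $\mu$ via $S\subseteq F\cup W$ if
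\[
\mu'(a)\setminus\mu(a)\subseteq S\quad\text{and}\quad \mu'(a)=C_a(\mu(a)\cup\mu'(a))\qquad\text{for each }a\in S,
\]
and $\mu'(a)\ne\mu(a)$ for some $a\in S$. The second condition is improvement in Blair's order. The domination that defines their core is the special case in which $\mu'(a)\subseteq S$ for each $a\in S$. We call a setwise domination a \textbf{coalitional move} if $\mu$ and $\mu'$ agree on the pairs with no member in $S$.

\begin{corollary}
In the market of Example~\ref{ex:market}, no sequence of coalitional moves leads from $\mu_1$ to a quasi-stable matching.
\end{corollary}

\begin{proof}
It suffices to reproduce by a path each coalitional move from an individually rational $\mu$ to $\mu'$. Put $\tau=\mu\cup\mu'$. A member $a$ of $S$ chooses $\mu'(a)$ from $\tau(a)$. Any other agent has $\tau(a)=\mu(a)$ and chooses all of it. So no pair of $\mu'$ is rejected from a subset of $\tau$. We can therefore satisfy the pairs of $\mu'\setminus\mu$ one after another, reaching an individually rational $\lambda$ with $\mu'\subseteq\lambda\subseteq\tau$. By consistency, $\lambda(a)=C_a(\lambda(a))=\mu'(a)$ for $a\in S$. Each pair of $\tau\setminus\mu'$ has a member in $S$, so $\lambda=\mu'$.
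\end{proof}

\section{Markets with paths to quasi-stability}\label{sec:positive}

In this section, we identify features that every market without the path property must have.

\begin{theorem}\label{thm:structure}
If a market does not have the path property, there is a non-empty set $S$ of agents such that
\begin{enumerate}[(i)]
\item every agent in $S$ is cyclic;
\item every agent in $S$ has at least four mutually acceptable partners in $S$; and
\item some agent in $S$ is not quota-filling.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:positive}
A market has the path property if either of the following holds:
\begin{enumerate}[(a)]
\item every agent is quota-filling or acyclic;
\item at most three workers are cyclic, or at most three firms are cyclic.
\end{enumerate}
\end{corollary}

Indeed, (a) is incompatible with (i) and (iii), and (b) with (i) and (ii). By Theorem~\ref{thm:trap}, quota-filling in (a) cannot be weakened to LAD, even on one side only, and three in (b) cannot be raised to four.

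Subsection~\ref{sub:minimal} reduces a counterexample to a minimal one. Subsection~\ref{sub:acyclic} proves (i) and (ii), and Subsection~\ref{sub:quota} proves (iii).

\subsection{Reduction to a minimal market}\label{sub:minimal}

For the rest of this section, fix a market without the path property. We mark its choice functions and operators with a superscript $0$. Given disjoint $E,M\subseteq F\times W$, the \textbf{reduced market} has the choice functions
\[
C_a(T)=C_a^0\big((T\cap E(a))\cup M(a)\big)\cap E(a).
\]
Agents choose among pairs of $E$, with the pairs of $M$ available in the background.

These functions inherit substitutability and consistency. A displacement under $C_a$ is also one under $C_a^0$, so they inherit acyclicity. They inherit LAD as well: as $T$ grows, the number of partners chosen by $C_a^0$ does not fall, while the number chosen from $M(a)$ does not rise.

\begin{lemma}\label{lem:minimal}
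There are disjoint sets $E\ne\emptyset$ and $M$, and a non-empty family $\mathcal A$ of subsets of $E$, with the following properties in the reduced market.
\begin{enumerate}[(a)]
\item Each $\mu\in\mathcal A$ is individually rational and not quasi-stable, and every path from $\mu$ stays in $\mathcal A$.
\item For each $\mu\in\mathcal A$ and $E'\subsetneq E$, some path from $\mu$ satisfies only pairs of $E'$ and ends at a matching that no pair of $E'$ blocks.
\item If $e$ blocks $\mu\in\mathcal A$ and $\sigma=(M\cup\mu)+e$, then $M+e\subseteq C_F^0(\sigma)\cap C_W^0(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the original market, call a set $E$ of pairs \emph{good} if from every individually rational matching some path satisfies only pairs of $E$ and ends at a matching that no pair of $E$ blocks. The empty set is good and $F\times W$ is not. Let $E$ be a minimal set that is not good, and take a matching that witnesses this.

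Consider the finite directed graph on individually rational matchings whose arcs satisfy pairs of $E$. From the witness we can reach a \emph{closed class} $\mathcal A^0$, that is, a non-empty set of mutually reachable vertices that no arc leaves. Each member of $\mathcal A^0$ is blocked by a pair of $E$. No arc adds a pair outside $E$. By mutual reachability, no arc within $\mathcal A^0$ drops one either. So all members of $\mathcal A^0$ have the same set $M$ of pairs outside $E$.

Let $\mathcal A=\{\mu\subseteq E:M\cup\mu\in\mathcal A^0\}$. Each $\mu\in\mathcal A$ is individually rational in the reduced market. Its blocking pairs there are the pairs of $E$ that block $M\cup\mu$ in the original market, and satisfying one has the same effect in both markets. This gives (c) and, with Lemma~\ref{lem:quasi}, also (a). Part (b) holds because $E'$ is good and the corresponding path stays in $\mathcal A^0$.
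\end{proof}

From now on we work in this reduced market. Let $F_E$ and $W_E$ be the sets of firms and workers that appear in $E$, and let $S=F_E\cup W_E$. All other agents accept nobody and are ignored.

For each $e\in E$, parts (a) and (b) with $E'=E-e$ give a matching $\mu_e\in\mathcal A$ whose only blocking pair is $e$. By (c), all pairs of $E\cup M$ are then mutually acceptable in the original market. We write
\[
Y=C_F(E)\qquad\text{and}\qquad X=C_W(E).
\]
By substitutability, firms never reject a pair of $Y$, and workers never reject a pair of $X$.

\begin{lemma}\label{lem:isolate}
Let $\mu\in\mathcal A$.
\begin{enumerate}[(i)]
\item For each $w\in W_E$ there is $\mu'\in\mathcal A$ with $\mu'(w)\subseteq\mu(w)$ and $\mu'(w)\not\subseteq C_w(F_w^{\mu'})$.
\item Each worker in $W_E$ belongs to a pair of $\mu\setminus X$, and each firm in $F_E$ belongs to a pair of $\mu\setminus Y$.
\end{enumerate}
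\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:minimal}(b) to the set of pairs of $E$ that do not involve $w$. We obtain $\mu'\in\mathcal A$ with $\mu'(w)\subseteq\mu(w)$, all of whose blocking pairs involve $w$. By Lemma~\ref{lem:facts}(iii), $C_v(F_v^{\mu'})=\mu'(v)$ for every worker $v\ne w$. Since $\mu'$ is not worker-quasi-stable, (i) follows.

The firm of $\mu'(w)$ that $w$ rejects in (i) lies in $\mu(w)\setminus X(w)$. This proves (ii) for workers, and the statement for firms is symmetric.
\end{proof}

\subsection{Acyclic choice functions}\label{sub:acyclic}

The next proof adapts an idea of \citet{AGMRV}, who first exhaust the moves in which an agent on one side abandons a partner.

\begin{lemma}\label{lem:cyclic}
For each $a\in S$, the function $C_a$ is cyclic and $|E(a)|\ge4$.
\end{lemma}

\begin{proof}
By symmetry, let $a$ be a worker $w$. Suppose that $C_w$ is acyclic. Number the firms in $E(w)$ by distinct positive integers $r(f)$, so that $r(f')<r(f)$ whenever $f'$ displaces $f$. Choose $\mu\in\mathcal A$ that minimizes
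\[
\Phi(\mu)=\sum_{f\in\mu(w)}2^{r(f)}.
\]
By Lemma~\ref{lem:isolate}(i), we may assume that $\mu(w)\not\subseteq C_w(F_w^\mu)$. Take a minimal $K\subseteq F_w^\mu\setminus\mu(w)$ such that $w$ rejects some $f\in\mu(w)$ from $T=\mu(w)\cup K$. For each $k\in K$, minimality gives $f\in C_w(T-k)$. So $k$ displaces $f$ and, by consistency, $k\in C_w(T)$.

Satisfy the pairs $(k,w)$, for $k\in K$, in any order. Each one blocks when its turn comes, because the workers of $k$ have not changed and $w$ holds a subset of $T$. No firm dismisses $w$ during these steps, so by path independence she ends with $C_w(T)$. She has lost $f$ and gained only firms with smaller numbers. Hence $\Phi$ has decreased, a contradiction. Thus $C_w$ is cyclic.

Now suppose that $|E(w)|\le3$. A cyclic function is not identically empty, so by consistency there is $x\in C_w(E(w))$. The firm $x$ is never displaced. A cycle must therefore consist of two other firms $u$ and $v$ that displace each other. Both are then rejected from $E(w)$. By consistency, both are rejected from every set containing $x$. So both displacements occur within $\{u,v\}$, which gives $u\in C_w(\{u\})$ and $C_w(\{u,v\})=\emptyset$. This contradicts consistency.
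\end{proof}

\subsection{Quota-filling choice functions}\label{sub:quota}

We now show that, under LAD, a quota-filling side of the reduced market must be strictly larger than the other side. Example~\ref{ex:market} has this shape, with six quota-filling firms and four workers.

\begin{lemma}\label{lem:count}
Suppose that $C_w^0$ is quota-filling for each $w\in W_E$ and that $C_f^0$ satisfies LAD for each $f\in F_E$. Then $|F_E|<|W_E|$.
\end{lemma}

\begin{proof}
For $w\in W_E$ with original quota $q_w^0$, let $q_w=q_w^0-|M(w)|$. For $f\in F_E$, let $q_f=|Y(f)|$. We proceed through four claims.

\medskip
\noindent\textbf{Claim 1.} \emph{We have $D_W(Y)=E$. For each $w\in W_E$, we have $|Y(w)|=q_w$, and $|C_w(T)|=\min\{q_w,|T|\}$ for all $T\subseteq E(w)$.}

Fix $e\in E$ and put $\sigma=(M\cup\mu_e)+e$. A pair of $Y\setminus\sigma$ lies in $D_F(\mu_e)$ and does not block $\mu_e$. So it is not in $D_W(\mu_e)=E\cap D_W^0(M\cup\mu_e)$, and hence not in $D_W^0(\sigma)$. Lemma~\ref{lem:minimal}(c) and Lemma~\ref{lem:facts} give
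\[
M+e\subseteq D_W^0(\sigma)=D_W^0(\sigma\cup Y)\subseteq D_W^0(M\cup Y).
\]
Since $e$ was arbitrary, $D_W(Y)=E$ and $C_W^0(M\cup Y)=M\cup Y$. The second equality implies $|Y(w)|\le q_w$.

The symmetric argument gives $D_F(X)=E$, and so $C_F(X)=X$. By LAD,
\[
|X(f)|=|C_f(X(f))|\le|C_f(E(f))|=|Y(f)|.
\]
By Lemma~\ref{lem:isolate}(ii), $X(w)\ne E(w)$. So $C_w^0$ rejects an acceptable firm from $E(w)\cup M(w)$, and must choose $q_w^0$ firms from that set. Thus $|X(w)|\ge q_w$, with equality only if all of $M(w)$ is chosen. Summing,
\[
\sum_{w\in W_E}q_w\le|X|\le|Y|\le\sum_{w\in W_E}q_w .
\]
All these inequalities are therefore equalities. In particular, $|Y(w)|=q_w$ and $M(w)\subseteq C_w^0(E(w)\cup M(w))$. By substitutability, $M(w)\subseteq C_w^0(T\cup M(w))$ for every $T\subseteq E(w)$. The formula for $|C_w(T)|$ follows, proving the claim.

\medskip
By Claim 1 and LAD, no agent $a$ ever chooses more than $q_a$ partners. An agent who has $q_a$ partners at an individually rational matching chooses exactly $q_a$ from any superset of them. Call $\mu\in\mathcal A$ \emph{full} if $|\mu(a)|=q_a$ for all $a\in S$. The quotas on each side sum to $|Y|$, so it is enough to check this for workers. Let $\mathcal H$ be the set of matchings in $\mathcal A$ that maximize $|\mu\cap Y|$.

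\medskip
\noindent\textbf{Claim 2.} \emph{Each $\mu\in\mathcal H$ is full. If $(f,w)$ blocks $\mu\in\mathcal H$, then $f$ rejects exactly one worker $v\neq w$ from $\mu(f)+w$, and $w$ rejects exactly one firm $g\neq f$ from $\mu(w)+f$. Moreover, $(f,w),(f,v)\notin Y$ and $(g,w),(g,v)\in Y$, and the matching
\begin{equation}\label{eq:swap}
\mu'=\mu-(f,v)-(g,w)+(f,w)+(g,v)
\end{equation}
belongs to $\mathcal H$ and satisfies $\mu'(v)=Y(v)$.}

We begin with an observation. Suppose that a worker $u$ has fewer than $q_u$ partners at some $\lambda\in\mathcal A$. By Claim 1 she belongs to a pair of $Y\setminus\lambda$, and she would add any such pair without dropping a firm. Firms never reject pairs of $Y$. So every such pair blocks $\lambda$, and satisfying it raises $|\lambda\cap Y|$ by one. In particular, each $\mu\in\mathcal H$ is full.

Let $(f,w)$ block $\mu\in\mathcal H$. Since $\mu$ is full, $f$ and $w$ each reject exactly one old partner, $v$ and $g$ respectively. Satisfying $(f,w)$ yields
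\[
\lambda=\mu-(f,v)-(g,w)+(f,w)\in\mathcal A,
\]
at which $v$ and $g$ are each one partner short and all other agents fill their quotas. As $\lambda$ is not full, $|\lambda\cap Y|<|\mu\cap Y|$. The pair $(f,v)$ is not in $Y$, because $f$ rejects it. Hence $(g,w)\in Y$, $(f,w)\notin Y$, and $|\lambda\cap Y|=|\mu\cap Y|-1$.

By the observation, $v$ belongs to a pair $(f',v)\in Y\setminus\lambda$, and satisfying any such pair leads back to $\mathcal H$. The resulting matching is full, so $g$ has gained a worker and no pair has been dropped. Thus $f'=g$, and the result is the matching $\mu'$ in \eqref{eq:swap}. Since $g$ was the only firm in $Y(v)\setminus\lambda(v)$, we have $Y(v)\subseteq\mu'(v)$. Both sets have $q_v$ elements, which proves the claim.

\medskip
Call the passage from $\mu$ to $\mu'$ in \eqref{eq:swap} a \emph{swap}. Let $\mathcal R$ be a closed class of the directed graph of swaps on $\mathcal H$. For a worker $u$, put $n_u(\mu)=|\mu(u)\setminus Y(u)|$. The swap \eqref{eq:swap} raises $n_w$ by one, lowers $n_v$ from $1$ to $0$, and leaves the partners of all other workers unchanged. So a count that reaches $2$ never falls again. Since the members of $\mathcal R$ are mutually reachable,
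\begin{equation}\label{eq:zero}
n_w(\mu)=0\quad\text{whenever $(f,w)$ blocks $\mu\in\mathcal R$.}
\end{equation}

Call $w$ \emph{active} if $\mu(w)$ is not the same for all $\mu\in\mathcal R$. By \eqref{eq:zero}, the count of an active worker takes exactly the values $0$ and $1$ on $\mathcal R$. When it is $0$, her set of partners is $Y(w)$. Define a matching $\nu$ by
\[
\nu(w)=\begin{cases}Y(w)&\text{if $w$ is active,}\\ \text{the common value of $\mu(w)$ for $\mu\in\mathcal R$}&\text{otherwise,}\end{cases}
\]
and let $E'=D_W(\nu)$. For each worker $w$ there is $\mu\in\mathcal R$ with $\mu(w)=\nu(w)$. In particular, $|\nu|=|Y|$. Also, every member of $\mathcal R$ is contained in $E'$. This follows from Claim 1 for pairs of active workers, and from individual rationality for the other pairs.

\medskip
\noindent\textbf{Claim 3.} $C_F(E')=\nu$.

Let $e=(f,w)\in E'\setminus\nu$, and take $\mu\in\mathcal R$ with $\mu(w)=\nu(w)$. Then $e\in D_W(\mu)\setminus\mu$. If $e\notin D_F(\mu)$, then $e\notin C_F(E')$, because $\mu\subseteq E'$.

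Otherwise $e$ blocks $\mu$. By Claim 2, $e\notin Y$ and a swap adds $e$. Some swap on the way back to $\mu$ must remove it. A swap removes a pair outside $Y$ only when the firm rejects it. The set from which it is rejected lies in the union of two members of $\mathcal R$, and hence in $E'$. So again $e\notin C_F(E')$.

Thus $C_F(E')\subseteq\nu$. Since $E'$ contains a full matching, $|C_F(E')|=\sum_fq_f=|\nu|$. This proves the claim.

\medskip
\noindent\textbf{Claim 4.} $\nu=Y$.

By Claim 3, it suffices to show that $E'=E$. Suppose not. Applying Lemma~\ref{lem:minimal}(b) to a member of $\mathcal R$, we get $\lambda\in\mathcal A$ such that $\lambda\subseteq E'$ and no pair of $E'$ blocks $\lambda$. We have $\nu=C_F(E')\subseteq E'\cap D_F(\lambda)$. So no pair of $\nu\setminus\lambda$ is in $D_W(\lambda)$, and Lemma~\ref{lem:facts} gives
\[
D_W(\lambda)=D_W(\lambda\cup\nu)\subseteq D_W(\nu)=E'.
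\]
Hence no pair outside $E'$ blocks $\lambda$ either. Then $\lambda$ is stable, which contradicts Lemma~\ref{lem:minimal}(a) and proves the claim.

\medskip
To finish, take any $\mu\in\mathcal R$. Active workers have $n_w(\mu)\le1$, and by Claim 4 the others have $n_w(\mu)=0$. Since $\mu$ has a blocking pair, \eqref{eq:zero} shows that at least one worker has count $0$. By Lemma~\ref{lem:isolate}(ii), each firm in $F_E$ belongs to a pair of $\mu\setminus Y$. Therefore
\[
|F_E|\le|\mu\setminus Y|=\sum_{w\in W_E}n_w(\mu)\le|W_E|-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take $S=F_E\cup W_E$. Reduction preserves acyclicity and the pairs of $E$ are mutually acceptable, so Lemma~\ref{lem:cyclic} gives (i) and (ii). If all agents in $S$ were quota-filling, they would all satisfy LAD. Lemma~\ref{lem:count} would give $|F_E|<|W_E|$, and the same lemma with the sides exchanged would give $|W_E|<|F_E|$. This contradiction proves (iii).
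\end{proof}

\section{Responsiveness as a maximal domain}\label{sec:domain}

In this section, we ask which quota-filling choice functions for workers guarantee the path property when nothing further is assumed about firms. Let $C$ be a choice function on the subsets of a finite set $N$. A worker has a \textbf{copy} of $C$ if her choice function is obtained from $C$ through a bijection from $N$ to $F$. Different workers may use different bijections.

Let $L$ be the choice function on $\{x_0,x_1,u_0,u_1\}$ with the positions $(x_0,u_0,u_1)$ and $(x_1,u_1,u_0)$. Up to relabeling, it is the choice function of every firm in Example~\ref{ex:market}. We first show that every non-responsive quota-filling function contains $L$. This is a local form of the revealed-preference characterization of responsiveness in \citet{CY}.

\begin{lemma}\label{lem:local}
Let $C$ be quota-filling and not responsive. There are distinct $x_0,x_1,u_0,u_1\in N$, and a set $Z$ of other elements of $N$, such that $C(Z\cup T)=Z\cup L(T)$ for every $T\subseteq\{x_0,x_1,u_0,u_1\}$.
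\end{lemma}

\begin{proof}
Let $q$ be the quota and $A$ the set of acceptable partners. For $B\subseteq A$ with $|B|>q$, call $b\in B$ a \emph{bottom} of $B$ if $b$ is rejected from every $(q+1)$-element subset of $B$ that contains it. It is then also rejected from all larger such subsets. Exactly one element is rejected from a $(q+1)$-element subset of $A$. So $B$ has at most one bottom, and it has one if $|B|=q+1$.

Suppose that every such $B$ has a bottom. Rank $A$ from below by successively removing bottoms, and place the remaining elements at the top in any order. An element of $T\subseteq A$ with $q$ elements of $T$ above it is rejected from $T$. As $C$ is quota-filling, it is then responsive, contrary to assumption.

So there is a minimal $B\subseteq A$ with $|B|>q$ and no bottom, and $|B|\ge q+2$. For each $x\in C(B)$, let $b_x$ be the bottom of $B-x$. By substitutability, $b_x\notin C(B)$.

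Suppose that all the $b_x$ equal one element $b$. A $(q+1)$-element subset of $B$ containing $b$ either omits some $x\in C(B)$ or equals $C(B)+b$. In both cases $b$ is rejected, in the second by consistency. Then $b$ is a bottom of $B$, a contradiction.

Hence $b_{x_0}\ne b_{x_1}$ for some $x_0,x_1\in C(B)$. If $|B|\ge q+3$, both would be bottoms of $B-x_0-x_1$. So $|B|=q+2$. Put $u_0=b_{x_1}$, $u_1=b_{x_0}$ and $Z=C(B)-x_0-x_1$, so that $|Z|=q-2$. If $|T|\le2$, all of $Z\cup T$ is chosen. If $T$ contains $x_0$ and $x_1$, the choice is $Z\cup\{x_0,x_1\}$ by consistency. If $T=\{x_i,u_0,u_1\}$, exactly $u_i$ is rejected. In each case this agrees with $Z\cup L(T)$.
\end{proof}

\begin{theorem}\label{thm:domain}
For a quota-filling choice function $C$, the following are equivalent.
\begin{enumerate}[(i)]
\item $C$ is responsive.
\item Every market in which each worker has a copy of $C$ has the path property.
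\item Every such market with six workers, and with firms that satisfy LAD, has the path property.
\end{enumerate}
\end{theorem}

\begin{proof}
That (i) implies (ii) is the theorem of \citet{KU}, and also a case of Corollary~\ref{cor:positive}(b). Clearly (ii) implies (iii).

Suppose that $C$ is not responsive, and take $x_0,x_1,u_0,u_1$ and $Z$ from Lemma~\ref{lem:local}. Exchange the two sides in Example~\ref{ex:market}. This gives four firms that satisfy LAD and six workers with copies of $L$. Add $|Z|$ firms that accept every set of workers, and $|N|-|Z|-4$ firms that accept nobody. These firms satisfy LAD too.

Give each worker a copy of $C$ that labels the four original firms as her copy of $L$ does, and that maps $Z$ onto the firms accepting everyone. Extend each matching $\rho^k\mu_i$ from the proof of Theorem~\ref{thm:trap} by matching all workers with those $|Z|$ firms. By Lemma~\ref{lem:local}, the extended matchings are individually rational and have the same blocking pairs as before, and satisfying one drops the same pairs. So none of them is stable and no path leaves them. Hence (iii) fails.
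\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Substitutability gives a many-to-many market a lattice of stable matchings and a way back to it from any quasi-stable matching. It does not ensure that the market can become quasi-stable, even under LAD. Acyclicity on one side does ensure this, and so does quota-filling on both sides.

The failure depends on agents keeping an old partner until a replacement is in place. Suppose that a worker could also resign from any firm in $\mu(w)\setminus C_w(F_w^\mu)$ before taking up a new offer. Such a resignation is available at every individually rational matching that is not worker-quasi-stable. So at most $|\mu|$ resignations lead to a worker-quasi-stable matching, and Lemma~\ref{lem:quasi} completes the path.

Three questions remain. First, Theorem~\ref{thm:domain} characterizes the one-sided domain only among quota-filling functions, and we do not know the exact domain among all substitutable ones. Second, our proof of Theorem~\ref{thm:structure} gives no polynomial bound on the length of a path. Third, we do not know whether the core, or the larger quasi-cores of \citet{GJNO}, can always be reached. Our example does not decide this, because $\mu_1$ is in the core. A coalition dominating $\mu_1$ would have to form its only blocking pair $(f_5,w_0)$. It would then contain $f_2$, and hence $w_1$, who would lose $f_5$ and gain nothing.

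\end{document}
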